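\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Le}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{D}[Th]{Definition}
\newtheorem{Ob}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tM}{\widetilde{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\id}{id}

\title{Rolling a Lorentzian manifold towards the future}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an oriented and time oriented Lorentzian manifold $M$ of dimension $n+1\geq3$ rolling on $\R^{n,1}$, when the contact point may only follow future-directed timelike curves. We call the system future controllable if every configuration can be reached after any sufficiently long delay. This happens exactly when $M$ is totally vicious and every element of $SO_0(n,1)$ is the parallel transport around a closed timelike curve. The main result concerns closed $3$-manifolds with a totally vicious metric whose infinitesimal holonomy is full at every point, as is the case for an analytic metric with holonomy $SO_0(2,1)$. We prove that the system is then future controllable, unless $M$ is a torus bundle over the circle whose monodromy has trace greater than $2$. Each of these bundles carries such a metric for which the system is completely controllable but not future controllable.
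\end{abstract}

\maketitle

\section{Introduction}

In sub-Riemannian geometry every admissible curve can be run backwards, so the reachable sets are the orbits of a distribution. When the distribution carries a Lorentzian metric, the natural motions are the future-directed timelike ones. These cannot be reversed, and the reachable sets are no longer determined by Lie brackets. For their local theory, see \cite{Gro}.

Rolling without slipping or twisting is a source of distributions of both kinds. Chitour and Kokkonen \cite{CK} proved that a complete Riemannian manifold rolling on Euclidean space is controllable if and only if its holonomy is the full rotation group. Markina and Silva Leite \cite{MS} formulated the pseudo-Riemannian problem, and discussed the causal character of rolling motions and the points of a Lorentzian sphere that can be reached along geodesics. Bobadilla Osses and Godoy Molina \cite{BG} showed that holonomy $SO_0(n,1)$ is necessary for controllability on $\R^{n,1}$, and that it is sufficient once some loop produces a nontrivial pure translation. These controllability results allow curves of every causal character.

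We ask what remains of controllability if the contact point must move towards the future. It can then never return to an event of $\R^{n,1}$, and the most one can hope for is to reach each configuration with a delay. We call this \emph{future controllability}. Two conditions are clearly necessary: any two points of $M$ must be joined by a future-directed timelike curve, and the holonomy must be $SO_0(n,1)$. Whether they are sufficient turns out to be the following question, which we have not found in the literature: \emph{is every holonomy transformation obtained along a closed timelike curve?}

On closed $3$-manifolds we give a topological answer, assuming that the metric is analytic or, more generally, that its infinitesimal holonomy is full everywhere. The two conditions are sufficient for all such metrics on $M$ if and only if $M$ is not the mapping torus of a matrix in $SL(2,\Z)$ of trace greater than $2$ (Theorem \ref{th:main}). No completeness is assumed. The reason is a rigidity phenomenon. An obstruction to future controllability is at first only a closed set satisfying an inclusion, but in dimension three it produces a function on the universal cover that is concave along all geodesics and solves both the eikonal and the wave equation.

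The paper is organized as follows. Section \ref{sec:construction} introduces the timelike rolling system and its holonomy semigroup. In Section \ref{sec:action} we let timelike parallel transport act on null directions and identify the obstruction, which we call a trap. Section \ref{sec:three}, the core of the argument, analyzes traps on closed $3$-manifolds. The controllability theorems are deduced in Section \ref{sec:control}. Section \ref{sec:ex} contains the exceptional metrics, together with examples showing that higher dimensions behave differently.

\section{Construction of the timelike rolling system}\label{sec:construction}

\subsection{Notation}

Throughout, $(M,g)$ is a smooth, connected, oriented and time oriented Lorentzian manifold of dimension $n+1\geq3$. Timelike vectors satisfy $g(v,v)<0$. A \emph{timelike curve} is a piecewise smooth curve on a nondegenerate compact interval whose one-sided velocities are all \emph{future} timelike. Parallel transport along $\gamma$ is denoted by $P_\gamma$, and $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. Norms $|\cdot|$, lengths and distances refer to a fixed auxiliary Riemannian metric on $M$, or to its lift to the universal cover $\tM$.

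Being timelike is an open condition. Thus the endpoints of a timelike curve can be moved slightly, with a small change in $P_\gamma$. We say that $M$ is \emph{totally vicious} if for all $x,y\in M$ there is a timelike curve from $x$ to $y$.

\begin{Ob}\label{ob:vicious}
If every point lies on a timelike loop, then $M$ is totally vicious, because the classes of mutually reachable points are open. This applies when $M$ is closed and the flow of some timelike vector field preserves a volume form: by Poincar\'e recurrence, long orbit segments begin and end arbitrarily close to any given point.
\end{Ob}

Let $F\to M$ be the $SO_0(n,1)$-bundle of oriented and time oriented orthonormal frames. We say that $M$ has \emph{full holonomy} if its holonomy group is $SO_0(n,1)$. It has \emph{full infinitesimal holonomy} if the values of $R,\nabla R,\nabla^2R,\dots$ span $\mathfrak{so}(T_xM)$ at every $x$. Equivalently, the horizontal distribution of $F$ is bracket generating. The second property implies the first, and the two are equivalent for analytic metrics \cite[Sections II.10 and III.9]{KN}.

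\subsection{State space and timelike holonomy}

The state space $Q$ consists of the triples $q=(x,\hat x;A)$, where $x\in M$, $\hat x\in\R^{n,1}$, and $A\colon T_xM\to\R^{n,1}$ is a linear isometry preserving both orientations. Rolling along a curve $\gamma\colon[0,1]\to M$ starting at $x$ takes $q$ to
\begin{equation}\label{eq:roll}
\Big(\gamma(1),\ \hat x+A\int_0^1P_{\gamma|[0,t]}^{-1}\dot\gamma(t)\,dt;\ AP_\gamma^{-1}\Big).
\end{equation}
The group $SE_0(n,1)=\R^{n,1}\rtimes SO_0(n,1)$ acts by $\psi\cdot q=(x,\psi(\hat x);d\psi\circ A)$. This makes $Q\to M$ a principal bundle, and rolling is the horizontal lift for a principal connection \cite[Section 3]{BG}. The system is \emph{completely controllable} if any two states can be joined by rolling along some curve, that is, if this connection has holonomy group $SE_0(n,1)$. We write $\varphi_v$ for the translation by $v$.

If $\gamma$ is timelike, the integral in \eqref{eq:roll} is a future timelike vector. This suggests the following notion.

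\begin{D}
The rolling system is \emph{future controllable} if, for all $q_0,q\in Q$ and every future timelike $v\in\R^{n,1}$, the state $\varphi_{sv}\cdot q$ can be reached from $q_0$ by rolling along a timelike curve whenever $s\in\R$ is large enough. The \emph{timelike holonomy} at $x$ is the semigroup
\[
S_x=\{P_\gamma\mid\gamma\text{ is a timelike loop at }x\}\subset SO_0(T_xM).
\]
\end{D}

We will apply the next lemma both to $F$ and to $Q$.

\begin{Le}\label{le:interior}
Let $M$ be totally vicious, and let $\mathcal P\to M$ be a principal $G$-bundle with a connection whose holonomy group is $G$. Then the holonomies of timelike loops, computed at any $p\in\mathcal P$, form a semigroup with nonempty interior in $G$.
\end{Le}

\begin{proof}
Let $\Omega$ be the curvature form. Let $W_p\subset\mathfrak g$ be spanned by its values at $p$ and at all points reached from $p$ by horizontal lifts of timelike curves. Then $W_{pa}=\operatorname{Ad}(a^{-1})W_p$, and $W_{p'}\subset W_p$ if $p'$ is reached from $p$. Total viciousness forces $\dim W_p$ to be constant, so $W$ is constant along lifts of timelike curves.

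The map $p\mapsto W_p$ is smooth, since locally it is obtained from a single fiber by transport along radial timelike geodesics. Its derivative vanishes on lifts of future timelike vectors, hence on all horizontal vectors. The Ambrose--Singer theorem now gives $W_p=\mathfrak g$ for all $p$.

For a timelike loop $\gamma$ with lift $\tilde\gamma$ starting at $p$, let $W(\gamma)$ be the span of all the values $\Omega(\dot{\tilde\gamma}(t),\cdot)$. Choose $\gamma$ with $\dim W(\gamma)$ maximal. If $W(\gamma)\neq\mathfrak g$, then from the end of $\tilde\gamma$ we can reach a point where $\Omega(X,Y)\notin W(\gamma)$, and by linearity we may take $X$ to be the lift of a future timelike vector. Continuing in the direction $X$ and then closing the loop contradicts maximality. Thus $W(\gamma)=\mathfrak g$.

Along a variation field $J$ supported inside the smooth arcs of $\gamma$, the derivative of the holonomy is $\pm\int\Omega(\dot{\tilde\gamma},\tilde J)\,dt$. These integrals span $W(\gamma)$, and small variations of $\gamma$ are timelike. The inverse function theorem concludes the proof.
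\end{proof}

\section{Action of timelike parallel transport on null directions}\label{sec:action}

Let $E\to M$ be the bundle of null directions. Its fibers are $(n-1)$-spheres, and we represent its points by future null vectors.

\begin{D}
A \emph{trap} is a closed set $C\subset E$, different from $\varnothing$ and $E$, such that $P_\gamma C_x\subset C_y$ for every timelike curve $\gamma$ from $x$ to $y$.
\end{D}

For instance, suppose that a nowhere vanishing spacelike vector field $N$ satisfies
\begin{equation}\label{eq:dominant}
g(\nabla_XN,Y)\leq0\quad\text{for all future causal }X,Y.
\end{equation}
Then $g(N,k)$ is nonincreasing when a future null vector $k$ is transported along a timelike curve, so $\{[k]\mid g(N,k)\leq0\}$ is a trap. Note that if $M$ is totally vicious, every trap satisfies $\varnothing\neq C_x\neq E_x$ for all $x$.

The group theoretic step of the next proof is a special case of a theorem of San Martin and Tonelli \cite{ST}. We include a direct argument.

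\begin{Pro}\label{pro:trap}
Let $M$ be totally vicious with full holonomy, and let $x\in M$. Then $S_x=SO_0(T_xM)$ if and only if there is no trap.
\end{Pro}

\begin{proof}
The fiber $C_x$ of a trap is a nonempty proper $S_x$-invariant set, so a trap prevents $S_x=SO_0(T_xM)$. Suppose there is no trap. Put $S=S_x$ and let $S^\circ$ be its interior. It is nonempty by Lemma \ref{le:interior}, and it contains $SS^\circ$ and $S^\circ S$.

Let $[k],[k']\in E_x$. Since endpoints can be moved, the closure of the set of timelike transports of $[k]$ is invariant under timelike transport. Hence it is all of $E$. Consider the open set $U=(S^\circ)^{-1}[k']\subset E_x$ and a timelike loop $\gamma$ at $x$. By moving the initial point of $\gamma$, we see that all points in some neighborhood of $P_\gamma^{-1}U$ in $E$ can be transported into $U$. Therefore $S[k]$ meets $U$, and $[k']\in S^\circ[k]$.

Next we find a non-loxodromic element in $S^\circ$. Suppose that $s\in S^\circ$ is loxodromic, with null eigenvectors $k,k'$ and eigenvalues $e^\lambda>1>e^{-\lambda}$. Choose $a,b\in S$ with $a[k]=[k']$ and $b[k']=[k]$. For large $j$, the element $bs^ja\in S^\circ$ has $k$ as an eigenvector with eigenvalue less than $1$. Thus the logarithms of the eigenvalues on $k$ of those elements of $S^\circ$ that fix $[k]$ form an open subsemigroup of $\R$ containing both signs. It contains $0$, and an element fixing a null vector is not loxodromic.

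Parabolic elements are limits of elliptic ones, and elliptic elements are limits of elements of finite order. So $S^\circ$ contains an element of finite order, hence the identity. By connectedness, $S=SO_0(T_xM)$.
\end{proof}

A trap is just a closed set, and we need some control on its shape. The first half of the following proof constructs a universal nonsingular control in the sense of Sontag and Coron \cite{Son,Cor}. The second half is a version of the cone criterion for uniform hyperbolicity, see \cite{ABY}.

\begin{Pro}\label{pro:sections}
Let $M$ be closed and totally vicious, with full infinitesimal holonomy. If $C$ is a trap, then $E$ has continuous sections $k^+$ and $k^-$ with values in $\Int C$ and in $E\setminus C$, respectively.
\end{Pro}

\begin{proof}
Let $X_1,\dots,X_d$ be the horizontal lifts to $F$ of future timelike vector fields spanning $TM$. For words in $1,\dots,d$, define $X_{jI}=[X_j,X_I]$. These fields are invariant under the structure group, and $M$ is compact. So there is $r$ such that the $X_I$ with $1\leq|I|\leq r$ span $TF$, and those with $|I|=r+1$ are combinations of them with bounded coefficients.

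Given a piecewise constant signal $j(t)\in\{1,\dots,d\}$ on a compact interval, consider the linear system
\begin{equation}\label{eq:model}
\dot y_I=y_{j(t)I}\quad(1\leq|I|<r),\qquad\dot y_I=0\quad(|I|=r).
\end{equation}
Call a solution silent if $y_1,\dots,y_d$ vanish identically. If we use $j_1,\dots,j_l$, with $l<r$, for times $t_1,\dots,t_l$, the final value of $y_i$ is a polynomial in which $t_1\cdots t_l$ has coefficient $y_{j_1\cdots j_li}(0)$. Hence no nonzero initial state is silent for all signals. If a signal has a nonzero silent solution, we can therefore prolong it so as to lower the dimension of the space of silent solutions. After finitely many steps we obtain a signal whose only silent solution is zero. We fix this signal.

We claim that, for small $\varepsilon>0$, the endpoint map of the control system $\dot p=\sum u_iX_i$ is a submersion at every trajectory of $\dot p=\varepsilon X_{j(t)}$. Otherwise, for a sequence $\varepsilon\to0$, some trajectory carries a nonzero covector $\lambda(t)$, transported by the flow, which annihilates $X_1,\dots,X_d$. The functions $y_I=\varepsilon^{|I|}\lambda(X_I)$ then solve \eqref{eq:model} up to an error $O(\varepsilon)|y|$. Normalizing $|y(0)|=1$ and passing to a limit gives a nonzero silent solution, a contradiction.

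Fix such an $\varepsilon$. Parallel transport along these trajectories defines a bundle automorphism $\Phi$ of $E$, covering a diffeomorphism of $M$. Small perturbations of the control still give timelike curves, so the claim implies $\Phi(C)\subset\Int C$. For $C'=E\setminus\Int C$ this gives $\Phi^{-1}(C')\subset E\setminus C\subset\Int C'$.

The compact set $\Lambda=\bigcap_{j\geq0}\Phi^j(C)$ lies in $\Int C$, meets every fiber, and satisfies $\Phi(\Lambda)=\Lambda$. Maximize the cross ratio
\[
\frac{g(k,p)\,g(k',p')}{g(k',p)\,g(k,p')}\qquad\text{over }x\in M,\quad[k],[k']\in\Lambda_x,\quad[p],[p']\in C'_x.
\]
After applying $\Phi^{-1}$ to a maximizing quadruple, we may assume $[p]\in\Int C'$. If $[k]\neq[k']$, use stereographic coordinates on $E_x$ with $[k]=0$ and $[k']=\infty$. In them, $g(k,p)/g(k',p)$ is a positive multiple of the squared Euclidean norm, which has no local maximum. So $[k]=[k']$ and the maximum is $1$.

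Exchanging $p$ and $p'$ inverts the cross ratio, which is therefore identically $1$. Since $C'_x$ has interior in $E_x$, the same coordinates show that each $\Lambda_x$ is a single point. Being compact, $\Lambda$ is the graph of a continuous section $k^+$. Exchanging $(C,\Phi)$ with $(C',\Phi^{-1})$ gives $k^-$.
\end{proof}

\section{Traps on closed three-dimensional manifolds}\label{sec:three}

Throughout this section, $M$ is closed, three-dimensional and totally vicious, has full infinitesimal holonomy, and admits a trap $C$. We first extract from $C$ a weak solution of \eqref{eq:dominant}, and show that this inequality forces an equation.

We use the following facts about a bounded vector field $N$ of bounded variation \cite[Sections 3.7--3.9 and Theorem 3.96]{AFP}. Write the measure $\nabla N$ as $B\,m$, where $m$ is its total variation and $B$ is a field of endomorphisms. Then $m$-almost every point is of one of two kinds. Either $N$ has an approximate limit $N^*$ there, or it is a jump point, with one-sided limits $N'\neq N''$ and conormal $\omega$. At jump points $B$ is a nonzero multiple of $(N'-N'')\otimes\omega$, and we put $N^*=(N'+N'')/2$. For smooth $f$, the derivative of $f(x,N)$ is given off the jump set by the usual chain rule at $N^*$. On the jump set it is $(f(x,N')-f(x,N''))\otimes\omega$ times the area measure.

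\begin{Le}\label{le:potential}
There are a bounded Borel vector field $N$ with $g(N,N)=1$, smooth future null vector fields $k^\pm$, and $\varepsilon_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] $g(N,k^+)\leq-2\varepsilon_0$ and $g(N,k^-)\geq2\varepsilon_0$.
\item[(ii)] $N$ has bounded variation, and $m$-almost everywhere
\begin{equation}\label{eq:form}
BX=-a_1\,g(\ell_1,X)\,\ell_1-a_2\,g(\ell_2,X)\,\ell_2,\qquad a_1,a_2\geq0,
\end{equation}
where $\ell_1,\ell_2$ are future null vectors orthogonal to $N^*$ with $g(\ell_1,\ell_2)=-1$. In particular $BN^*=0$ and $\tr B=0$.
\item[(iii)] On $\tM$ we have $N=\nabla z$ almost everywhere, where $z$ is a Lipschitz function that is concave along every geodesic.
\end{enumerate}
\end{Le}

\begin{proof}
Take the sections of Proposition \ref{pro:sections}. We may approximate them by smooth ones and represent them by future null vector fields $k^\pm$. Let $I_x$ be the component of $C_x$ containing $[k^+_x]$. It is a closed arc of the circle $E_x$. By compactness, it contains a neighborhood of uniform size of $[k^+_x]$ and misses one of $[k^-_x]$. Its endpoints are semicontinuous in $x$, because $C$ is closed. Define the unit spacelike vector $N_x$ by
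\[
I_x=\{[k]\in E_x\mid g(N_x,k)\leq0\}.
\]
Then $N$ is bounded and Borel, and (i) holds.

Let $\gamma$ be a timelike curve from $x$ to $y$. If $\gamma$ is short, then $P_\gamma[k^+_x]\in I_y$, so the connected set $P_\gamma I_x\subset C_y$ lies in $I_y$. By subdivision, $P_\gamma I_x\subset I_y$ for every $\gamma$. Enlarging an arc while keeping one endpoint $[\ell]$ fixed adds a nonnegative multiple of $\ell$ to its defining unit vector. Moving the two endpoints in turn, we conclude that
\[
N_y-P_\gamma N_x\quad\text{lies in the closed future cone.}
\]
Taking difference quotients, we see that $-g(\nabla_XN,Y)$ is a nonnegative distribution, hence a measure, for all smooth future timelike fields $X,Y$. Such fields span $TM$. So $N$ has bounded variation, and $m$-almost everywhere $B$ maps the closed future cone into itself.

At $m$-almost every jump point it follows that $N'-N''$ is causal, and so
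\[
g(N^*,N^*)=1-\tfrac14\,g(N'-N'',N'-N'')\geq1.
\]
Thus $N^*$ is spacelike and nonzero $m$-almost everywhere, and its orthogonal plane has a null basis $\ell_1,\ell_2$ as in (ii). Differentiating $g(N,N)=1$ shows that $B$ takes values in this plane. Hence $B=\ell_1\otimes\alpha_1+\ell_2\otimes\alpha_2$, where the covectors $\alpha_i$ are nonnegative on the future cone. In particular,
\[
\tr B=\alpha_1(\ell_1)+\alpha_2(\ell_2)\geq0.
\]
But $\int_M\tr B\,dm=0$ by the divergence theorem, so $\alpha_i(\ell_i)=0$ almost everywhere. A covector that is nonnegative on the future cone and vanishes on $\ell_i$ is a nonnegative multiple of $-g(\ell_i,\cdot)$. This proves (ii).

By \eqref{eq:form}, the bilinear form $g(B\cdot,\cdot)$ is symmetric and negative semidefinite. Symmetry means that $g(N,\cdot)$ is closed as a distribution, so on $\tM$ it is the differential of a Lipschitz function $z$. Let $\mathcal G$ be the geodesic vector field on the tangent bundle, and $\pi$ the bundle projection. The distribution $\mathcal G^2(z\circ\pi)$ is $v\mapsto\nabla^2z(v,v)$, which is nonpositive. In flow boxes for $\mathcal G$, this says that the continuous function $z\circ\pi$ is concave along every orbit.
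\end{proof}

Thus $g(\nabla z,\nabla z)=1$ and $\Box z=0$. The field $N$ is not known to be continuous, but the geodesic flow $\phi_t$ provides a substitute for its flow. Let $\mu$ be the image of the volume measure under $N\colon M\to TM$. Its support $K$ is a compact set of unit vectors that projects onto $M$. We also write $K$ for its lift to $T\tM$.

\begin{Le}\label{le:K}
The geodesic flow is complete on $K$, and it preserves $K$ and $\mu$. If $\nu\in K_x$ and $\alpha\colon[0,1]\to\tM$ is a geodesic starting at $x$, then
\begin{equation}\label{eq:super}
z(\alpha(1))-z(x)\leq g(\nu,\dot\alpha(0)).
\end{equation}
Moreover, $z(\pi\phi_t\nu)=z(x)+t$ for all $t$.
\end{Le}

\begin{proof}
For $f\in C^\infty(TM)$, we compute the divergence of $f(N)N$ by the chain rule. Off the jump set it is the sum of $(\mathcal Gf)(N)$ times the volume and of
\[
\big(d^vf(BN^*)+f(N^*)\tr B\big)\,m=0,
\]
where $d^vf$ is the fiber derivative at $N^*$. On the jump set, $BN^*=0$ and $\tr B=0$ give $\omega(N')=\omega(N'')=0$, so the jump part vanishes too. Integrating, we get $\int\mathcal Gf\,d\mu=0$ for all $f$. Cut off $\mathcal G$ outside a compact neighborhood of $K$. The resulting flow preserves $\mu$, hence $K$, and on $K$ it is the geodesic flow.

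By concavity, \eqref{eq:super} holds when $z$ is differentiable at $x$ with gradient $\nu$. Such vectors are dense in $K$, so it holds in general. Applying it from both ends of the geodesic $s\mapsto\pi\phi_{st}\nu$ gives the last assertion.
\end{proof}

We now modify $N$ on a null subset of $M$ so that $N_x\in K$ for all $x$, and define
\[
\Pi_c\colon\tM\to\{z=c\},\qquad\Pi_c(x)=\pi\phi_{c-z(x)}N_x.
\]
The next lemma says that these maps stretch timelike curves. The last step of its proof is the invariant cone argument of Wojtkowski \cite{Woj}.

\begin{Le}\label{le:growth}
There are a timelike curve $\sigma$ in $\tM$ and $\lambda>0$ such that the total variation of $\Pi_c\circ\sigma$ exceeds $e^{\lambda c}$ for all large $c$.
\end{Le}

\begin{proof}
\emph{A Riccati equation.} Since $\nabla^2z\leq0$ and $dz$ is bounded, $z$ is semiconcave in charts. By \eqref{eq:super}, the elements of $K$ are supergradients of $z$. Alexandrov's theorem \cite[Theorem 14.25]{Vil} states that at almost every $x$, in normal coordinates, all supergradients $\nu$ at nearby points $y$ satisfy
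\[
\nu=N_x+B_x(y-x)+o(|y-x|).
\]
Here, and for the rest of this proof, $B_x$ denotes the density of the absolutely continuous part of $\nabla N$ with respect to the volume. It has the form \eqref{eq:form}, with $N^*=N_x$, at almost every $x$. We call $x$ regular if both properties hold, and we order $\ell_1,\ell_2$ using the orientation. We call $x$ good if it is regular and $x_t=\pi\phi_tN_x$ is regular for almost all $t$. By Lemma \ref{le:K} and Fubini's theorem, almost every point is good.

Let $x$ be good, and let $J(t)$ be the Jacobi tensor along $x_t$ with $J(0)=\id$ and $J'(0)=B_x$. The map $y\mapsto\phi_tN_y$ takes values in $K$ and has differential $(J(t),J'(t))$ at $x$. Hence $J'(t)=B_{x_t}J(t)$ for almost all $t$. As $\tr B_{x_t}=0$, we get $\det J\equiv1$ in a parallel frame. So $B(t)=J'(t)J(t)^{-1}$ is smooth, and it has the form \eqref{eq:form} with parallel $\ell_i$ and smooth functions $a_i(t)\geq0$. Since $B\ell_1=a_2\ell_2$ and $B\ell_2=a_1\ell_1$, the Riccati equation $B'+B^2+R(\cdot,\dot x_t)\dot x_t=0$ gives
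\begin{equation}\label{eq:riccati}
R(\ell_1,\dot x_t)\dot x_t=-a_1a_2\,\ell_1-a_2'\,\ell_2,\qquad\Ric(\dot x_t,\dot x_t)=-2a_1a_2.
\end{equation}

\emph{Both coefficients are positive almost everywhere.} Suppose, say, that the set $Z$ of good points with $a_2=0$ has positive volume. At such a point $a_2'(0)=0$, because $a_2(t)\geq0$. So $R(\ell_1,N)N=0$, and
\[
\Ric(N,N)=0,\qquad\Ric(\ell_1,\ell_1)=g(R(\ell_1,N)N,\ell_1)=0\qquad\text{on }Z.
\]
The section $[\ell_1]$ of $E$ is a smooth function of $N$, so it is differentiable at the points of $Z$. There $\nabla_X\ell_1$ is orthogonal to $\ell_1$, and $g(\nabla_X\ell_1,N)=-g(\ell_1,BX)=0$. Thus $\nabla_X\ell_1\in\R\ell_1$. In other words, the differential of the section $[\ell_1]$ is horizontal at the points of $Z$.

Let $\mathcal I\subset C^\infty(E)$ be the ideal of functions $f$ such that $f\circ[\ell_1]=0$ almost everywhere on $Z$. For $f\in\mathcal I$, the differential of $f\circ[\ell_1]$ vanishes at the density points of $Z$ that lie in $Z$. So $\mathcal I$ is stable under differentiation along horizontal vector fields. These are bracket generating on $E$, and therefore $\mathcal I$ is stable under all vector fields on $E$.

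Apply this to $f([k])=\Ric(k,k)/|k|^2$. For almost every $x\in Z$, the real analytic function $f|_{E_x}$ vanishes to infinite order at a point, hence identically. So $\Ric_x$ is a multiple of $g_x$, and $\Ric(N,N)=0$ gives $\Ric_x=0$. In dimension three this means $R_x=0$. Using density points again, all covariant derivatives of $R$ vanish almost everywhere on $Z$. This contradicts the hypothesis of full infinitesimal holonomy.

\emph{Expansion.} By the above and \eqref{eq:riccati}, the function $\kappa(\nu)=\sqrt{-\Ric(\nu,\nu)/2}$ is defined and continuous on $K$, and positive $\mu$-almost everywhere. By the ergodic theorem, so is its time average along $\phi_t$ positive $\mu$-almost everywhere.

Let $x$ be good, let $X\in T_x\tM$ be future timelike, and write $J(t)X=\xi_1\ell_1+\xi_2\ell_2+\zeta\dot x_t$. Then $\xi_1(0),\xi_2(0)>0$ and
\[
\xi_1'=a_1\xi_2,\qquad\xi_2'=a_2\xi_1,\qquad\zeta\equiv dz(X).
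\]
Hence $(\xi_1\xi_2)'\geq2\sqrt{a_1a_2}\,\xi_1\xi_2$ for $t\geq0$. At $t=c-z(x)$ we have $d\Pi_c(X)=\xi_1\ell_1+\xi_2\ell_2$, a vector of Lorentzian square $-2\xi_1\xi_2$. So, for $c\geq z(x)$ and a constant $b_X>0$ independent of $c$,
\[
|d\Pi_c(X)|\geq b_X\exp\int_0^{c-z(x)}\kappa(\phi_tN_x)\,dt.
\]

By Fubini's theorem, there is an integral arc $\sigma$ of a future timelike field almost all of whose points are good and have positive time average. Then for some $\lambda>0$ and $c_0$, the inequality $|(\Pi_c\circ\sigma)'|\geq e^{2\lambda c}$ holds for all $c\geq c_0$ on a fixed set of parameters of positive measure. The total variation of a path that is differentiable almost everywhere is at least the integral of its speed, and the lemma follows.
\end{proof}

The path $\Pi_c\circ\sigma$ could be discontinuous. Concavity allows us to replace it by a timelike curve that stays close to the level $c$.

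\begin{Le}\label{le:push}
Fix $\eta>0$ and a timelike curve $\sigma$ in $\tM$. There is a constant $b$ such that the following holds for all large $c$. If $x_0,\dots,x_l$ are consecutive points of $\sigma$, then $\Pi_c(x_0),\dots,\Pi_c(x_l)$ lie, in this order, on a timelike curve contained in the slab $\{c\leq z\leq c+\eta\}$ and within distance $bc$ of $\sigma$.
\end{Le}

\begin{proof}
Choose $\delta>0$ so small that $6\delta\operatorname{Lip}(z)\leq\eta$, and that points at distance at most $3\delta$ are joined by a short geodesic of $g$, of length at most $6\delta$, depending smoothly on its endpoints. Put $h=\delta/\max_K|\nu|$. Inscribe in $\sigma$ a timelike geodesic polygon that has the $x_i$ among its vertices, with consecutive vertices at distance at most $\delta$. The values of $z$ on it lie in a bounded interval independent of the $x_i$. Attach the vector $N_x$ to each vertex $x$.

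Suppose that the polygon lies in $\{z\geq t_0\}$. For $t_0\leq t\leq t_0+h$, replace the vector $\nu$ at each vertex $x$ by $\phi_{\max(t-z(x),0)}\nu$. Thus a vertex waits until the level $t$ reaches it, and then moves with that level. It travels a distance of at most $\delta$. Let $\alpha\colon[0,1]\to\tM$ be the short geodesic between consecutive vertices $x(t)$ and $y(t)$. The first variation formula reads
\[
\frac12\frac{d}{dt}\,g(\dot\alpha,\dot\alpha)=g(\dot\alpha(1),\dot y)-g(\dot\alpha(0),\dot x).
\]
The vertex $x$ moves only when $z(x)\leq z(y)$, and then $\dot x\in K$, so $g(\dot\alpha(0),\dot x)\geq0$ by \eqref{eq:super}. In the same way, $g(\dot\alpha(1),\dot y)\leq0$. Hence $g(\dot\alpha,\dot\alpha)$ does not increase, and all edges remain future timelike.

By concavity, the new polygon lies in $\{z\geq t_0+h\}$. Each edge that has moved has an endpoint on the level $t_0+h$, so it lies in $\{z\leq t_0+h+\eta\}$. The whole new polygon is within distance $7\delta$ of the old one. Now subdivide the edges, attach $N$ to the new vertices, and keep the vectors of the old ones. Repeating this procedure, with a shorter last step if needed, we reach the level $c$ in $O(c)$ steps. The vertex $x_i$ has then arrived at $\Pi_c(x_i)$.
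\end{proof}

For $L\in SL(2,\Z)$, let $T_L$ denote the mapping torus of $L\colon\R^2/\Z^2\to\R^2/\Z^2$. The comparison of length and volume in the next proof follows the idea of Plante and Thurston \cite{PT} for Anosov flows.

\begin{Th}\label{th:topology}
If a closed, totally vicious Lorentzian $3$-manifold with full infinitesimal holonomy admits a trap, then it is diffeomorphic to $T_L$ for some $L$ with $\tr L>2$.
\end{Th}

\begin{proof}
\emph{The fibration.} Put $Y=k^--k^+$ and $\tau=-g(k^++k^-,\cdot)$. Then $\tau(Y)=0$, and $\tau$ is positive on future causal vectors. By compactness, there are $\eta,\varepsilon_1>0$ such that the flow of $Y$ satisfies
\[
(e^{sY})^*\tau(X)\geq\varepsilon_1|X|\qquad\text{for }|s|\leq\eta/\varepsilon_0\text{ and all future causal }X.
\]
Write $g(N,\cdot)$ as a smooth closed form plus the differential of a Lipschitz function on $M$, and mollify that function. By Lemma \ref{le:potential}(i) we obtain a smooth function $\bar z$ on $\tM$ such that $\bar z-z$ descends to $M$ and
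\[
|\bar z-z|\leq\eta,\qquad d\bar z(k^+)\leq-\varepsilon_0,\qquad d\bar z(k^-)\geq\varepsilon_0.
\]
The closed form $d\bar z$ on $M$ has no zeros. Its kernel contains a positive combination of $k^+$ and $k^-$, which is timelike. The same holds for nearby closed forms with rational periods. As in \cite{Tis}, $M$ therefore fibers over the circle, with connected oriented fibers tangent to a nowhere vanishing vector field. So $M=T_L$ for some $L\in SL(2,\Z)$.

\emph{Timelike curves in a slab.} Since $d\bar z(Y)\geq2\varepsilon_0$, each orbit of $Y$ meets $\Sigma_c=\{\bar z=c\}\subset\tM$ exactly once. Let $\rho_c\colon\tM\to\Sigma_c$ be the resulting projection. The surface $\Sigma_c$ is simply connected and the restriction of $\tau$ to it has no zeros, so it is a plane foliated by $\ker\tau$. Call a curve in $\Sigma_c$ positive if $\tau$ is positive on its velocities. By Poincar\'e--Bendixson theory, there is no closed positive curve in $\Sigma_c$.

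Let $\gamma$ be a timelike curve in $\{c\leq z\leq c+\eta\}$ with $|\dot\gamma|=1$. Its points reach $\Sigma_c$ in time at most $\eta/\varepsilon_0$ along $\pm Y$. As $\tau(Y)=0$, the curve $\beta=\rho_c\circ\gamma$ satisfies $\tau(\dot\beta)\geq\varepsilon_1$, and its speed is bounded independently of $c$ and $\gamma$. We claim that there is $r>0$, also independent of $c$ and $\gamma$, such that
\begin{equation}\label{eq:separated}
\operatorname{dist}(\gamma(t_1),\gamma(t_2))\geq r\qquad\text{whenever }t_2\geq t_1+1.
\end{equation}

Indeed, cover $M$ by the interiors of finitely many compact boxes with coordinates $(\bar z,u,v)$ such that, on the levels of $\bar z$, the form $\tau$ is a positive multiple of $du$. The point $\beta(t_1)$ lies uniformly inside a lift of one of them. Hence, for a fixed time $\varepsilon<1$, the curve $\beta$ stays in that box and $u$ increases by a definite amount. If $\gamma(t_2)$ were close enough to $\gamma(t_1)$, then $\beta(t_2)$ would lie in the box with $u(\beta(t_2))<u(\beta(t_1+\varepsilon))$. The coordinate segment from $\beta(t_2)$ to $\beta(t_1+\varepsilon)$ would complete a closed positive curve. This proves \eqref{eq:separated}.

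\emph{The monodromy is hyperbolic.} Lemmas \ref{le:growth} and \ref{le:push} provide timelike curves of length at least $e^{\lambda c}$, contained in the slab and in a ball of radius $O(c)$ about a fixed point. By \eqref{eq:separated}, that ball contains at least $e^{\lambda c}$ points at mutual distance at least $r$. So $\pi_1(M)$ has exponential growth. If $|\tr L|\leq2$, the group $\pi_1(T_L)=\Z^2\rtimes_L\Z$ is virtually nilpotent and has polynomial growth. Hence $|\tr L|>2$.

\emph{The trace is positive.} Now $b_1(M)=1$, so the periods of $d\bar z$ vanish on $\Z^2$. Choose a generator $s$ of the factor $\Z$ with $\bar z\circ s=\bar z+T$ and $T>0$. Replacing $L$ by its inverse if necessary, we have $s^{-1}hs=Lh$ for $h\in\Z^2$. The torus $\Sigma_0/\Z^2$ is compact and Lorentzian, so it contains a timelike loop. This loop lifts to a positive curve from a point $x$ to $hx$, where necessarily $h\neq0$.

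The maps $\Pi_c$ and $\rho_c$ commute with $\Z^2$. Apply to this lift Lemma \ref{le:push} with $c=jT$, then $\rho_{jT}$, and then $s^{-j}$. For all large $j$ we obtain a closed positive curve $\beta_j$ in $\Sigma_0/\Z^2$ in the class $L^jh$. The eigenvalues of $L$ are irrational, so consecutive classes are linearly independent and $\beta_j$ meets both $\beta_{j-1}$ and $\beta_{j+1}$. If $\tr L<0$, run $|\tr L|$ times along $\beta_j$ and insert $\beta_{j-1}$ and $\beta_{j+1}$ at intersection points. The resulting closed positive curve has class
\[
L^{j-1}\big(L^2-(\tr L)L+\id\big)h=0.
\]
It therefore lifts to a closed positive curve in $\Sigma_0$, which is impossible.
\end{proof}

\section{Future controllability of the Lorentzian rolling problem}\label{sec:control}

We first pass from parallel transport to rolling, in any dimension and without compactness. For related results on semigroups of rigid motions, see \cite{BJKS} when the linear part is compact, and \cite{Min} for the causal semigroup of the Poincar\'e group.

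\begin{Th}\label{th:criterion}
Let $M$ be a connected, oriented and time oriented Lorentzian manifold of dimension $n+1\geq3$. The following are equivalent.
\begin{enumerate}
\item[(i)] The rolling system of $M$ on $\R^{n,1}$ is future controllable.
\item[(ii)] $M$ is totally vicious and $S_x=SO_0(T_xM)$ for one, and then for every, $x\in M$.
\item[(iii)] $M$ is totally vicious, has full holonomy, and admits no trap.
\end{enumerate}
\end{Th}

\begin{proof}
Proposition \ref{pro:trap} gives the equivalence of (ii) and (iii), and \eqref{eq:roll} shows that (i) implies (ii). Assume (ii) and fix $q_0\in Q$. Let $\mathcal S$ be the semigroup of those $\psi\in SE_0(n,1)$ for which $\psi\cdot q_0$ is reached from $q_0$ along a timelike loop. It projects onto $SO_0(n,1)$.

By \eqref{eq:roll}, an element of $\mathcal S$ with trivial linear part is a translation by a future timelike vector. So the holonomy group of $Q\to M$ projects onto $SO_0(n,1)$ and contains a nontrivial translation. Such a group is all of $SE_0(n,1)$, as shown in the proof of \cite[Theorem 3.2]{BG}. By Lemma \ref{le:interior}, $\mathcal S$ has an interior point. Multiplying it by an element of $\mathcal S$ with the inverse linear part, we find a translation $\varphi_w\in\Int\mathcal S$, with $w$ future timelike. For some $\varepsilon>0$ and all integers $j\geq1$, the semigroup $\mathcal S$ then contains the translations by all vectors in the Euclidean ball of radius $j\varepsilon$ about $jw$. Hence, for any fixed $u$, we have $\varphi_{sw+u}\in\mathcal S$ for all large $s$.

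Let $q\in Q$ and a future timelike $v$ be given. We may rescale $v$ so that it has the same Lorentzian square as $w$. By total viciousness, $q$ is reached along a timelike curve from some state $\psi_0\cdot q_0$. Since translations commute with rolling, it suffices to show that $\varphi_{sv}\psi_0\in\mathcal S$ for large $s$. Choose $\psi_1\in\mathcal S$ whose linear part sends $w$ to $v$, and $\psi_2\in\mathcal S$ such that $\psi_1^{-1}\psi_0\psi_2^{-1}$ is a translation $\varphi_u$. Then
\[
\varphi_{sv}\psi_0=\psi_1\,\varphi_{sw+u}\,\psi_2\in\mathcal S\qquad\text{for all large }s.\qedhere
\]
\end{proof}

The proof also shows that future controllability implies complete controllability. We can now state the main result.

\begin{Th}\label{th:main}
Let $M$ be a closed, connected, oriented $3$-manifold.
\begin{enumerate}
\item[(i)] Suppose that $M$ is not diffeomorphic to any $T_L$ with $\tr L>2$. Let $g$ be a time oriented Lorentzian metric with full infinitesimal holonomy, for instance an analytic metric with holonomy $SO_0(2,1)$. Then the rolling system on $\R^{2,1}$ is future controllable if and only if $g$ is totally vicious.
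\item[(ii)] If $M=T_L$ with $\tr L>2$, then $M$ carries an analytic, time oriented, totally vicious metric with full infinitesimal holonomy whose rolling system is completely controllable but not future controllable.
\end{enumerate}
\end{Th}

\begin{proof}
Part (i) follows from Theorems \ref{th:topology} and \ref{th:criterion}. The metric in (ii) is the case $n=2$ of \eqref{eq:sol} below.
\end{proof}

The hypotheses on the metric do not themselves restrict the topology. Every closed oriented $3$-manifold has a nowhere vanishing volume preserving vector field, for example a Reeb field. The metrics for which it is timelike form a nonempty open set, and they are totally vicious by Remark \ref{ob:vicious}. This set contains analytic metrics whose curvature operator is invertible at some point.

\begin{Ob}
We have not determined whether, for smooth metrics, full holonomy is enough in Theorem \ref{th:main}(i). The infinitesimal hypothesis is used in Proposition \ref{pro:sections} and in Lemma \ref{le:growth}.
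\end{Ob}

In arbitrary dimension there are two simple sufficient conditions. The second is an instance of the classical use of recurrence in control theory \cite{Lob}. It involves the \emph{frame flow} on $F$, which transports a frame along the geodesic tangent to its timelike vector $e_0$.

\begin{Pro}\label{pro:sufficient}
The rolling system is future controllable in each of the following cases.
\begin{enumerate}
\item[(i)] $M$ is closed and totally vicious, has full infinitesimal holonomy, and does not admit two everywhere independent vector fields.
\item[(ii)] $M$ has full holonomy, and every frame is nonwandering for the frame flow.
\end{enumerate}
\end{Pro}

\begin{proof}
In case (i), Proposition \ref{pro:sections} shows that there is no trap.

In case (ii), let $\alpha$ be a timelike geodesic segment from $x$ to $y$. There are arbitrarily long orbits of the frame flow that begin and end arbitrarily near a given frame at $x$ with $e_0$ tangent to $\alpha$. Remove from such an orbit the initial piece that follows $\alpha$, and bend its ends slightly. This gives timelike curves from $y$ to $x$ whose parallel transports tend to $P_\alpha^{-1}$. So $M$ is totally vicious by Remark \ref{ob:vicious}, and $P_\gamma^{-1}\in\overline{S_x}$ for every closed timelike geodesic polygon $\gamma$ at $x$. By Lemma \ref{le:interior} and approximation, some such polygon has $P_\gamma\in\Int S_x$. Then $\id\in(\Int S_x)\,\overline{S_x}\subset\Int S_x$, and so $S_x=SO_0(T_xM)$.
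\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Future controllable systems}

Both Lorentzian hyperquadrics have full holonomy. The frame flow of the anti-de Sitter hyperquadric is periodic, so its rolling system is future controllable. That of de Sitter space is not, since there are no timelike loops.

Proposition \ref{pro:sufficient}(ii) also applies to every closed manifold with full holonomy and a timelike Killing field $\xi$. Indeed, the frame flow preserves the natural volume of $F$ and the proper function $g(\xi,e_0)$, so Poincar\'e recurrence holds. Part (i) applies to the totally vicious metrics with full infinitesimal holonomy on the spheres $S^5,S^9,S^{13},\dots$, see \cite{Ada}.

\subsection{Hyperbolic torus bundles}

Let $L\in SL(n,\Z)$ be diagonalizable with eigenvalues $e^{-\lambda_0},e^{\lambda_1},\dots,e^{\lambda_{n-1}}$, where all $\lambda_i>0$. Then $\lambda_0=\lambda_1+\dots+\lambda_{n-1}$. For $n=2$ these are exactly the matrices with $\tr L>2$. For any $n$, examples are provided by Dirichlet's unit theorem in a totally real field of degree $n$. In coordinates diagonalizing $L$, the metric
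\begin{equation}\label{eq:sol}
g=dz^2-e^{2\lambda_0z}dx_0^2+\sum_{i=1}^{n-1}e^{-2\lambda_iz}dx_i^2
\end{equation}
is invariant under the lattice and under $(x,z)\mapsto(Lx,z+1)$. So it descends to the mapping torus of $L$.

Let $e_i$ be the unit field along $\partial_{x_i}$, and let $N=\partial_z$. The timelike field $e_0$ preserves the volume, so $g$ is totally vicious. The curvature operator is diagonal in the basis of bivectors formed from this frame, with nonzero eigenvalues of the form $\pm\lambda_i\lambda_j$. Hence the infinitesimal holonomy is full. Moreover,
\[
\nabla_{e_0}N=\lambda_0e_0,\qquad\nabla_{e_i}N=-\lambda_ie_i\quad(i\geq1),\qquad\nabla_NN=0.
\]
Since $\lambda_i\leq\lambda_0$, condition \eqref{eq:dominant} holds. So there is a trap, and the system is not future controllable.

It is nevertheless completely controllable, by a standard argument (compare \cite[Section IV.7]{KN}). Otherwise the holonomy group of $Q\to M$ would be isomorphic to $SO_0(n,1)$ by \cite[Theorem 3.2]{BG}, and would fix a point $o\in\R^{n,1}$ by Whitehead's lemma. On the corresponding orbit in $Q$, the formula $\xi_x=A^{-1}(\hat x-o)$ would define a vector field on $M$ with $\nabla\xi=\id$. This contradicts the divergence theorem.

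For $n\geq3$ the inequalities $\lambda_i<\lambda_0$, $i\geq1$, are strict, and so is \eqref{eq:dominant}. Consequently all metrics in a $C^2$-neighborhood of \eqref{eq:sol} are totally vicious, have full infinitesimal holonomy, and fail to be future controllable.

\subsection{A complete nilmanifold}

In dimension $n+1\geq4$ a trap does not force exponential growth. Let $M$ be the product of the torus $(\R/2\pi\Z)^{n-2}$, with coordinates $y_i$, and the quotient of $\R^3$ by the Heisenberg lattice
\[
(u,v,z)\mapsto(u+a,\ v-cu+b,\ z+c),\qquad a,b,c\in\Z.
\]
With $w(y)=n+\sum\cos y_i$, consider the analytic metric
\[
g=2w^2\,du\,(dv+z\,du)+dz^2+\sum dy_i^2.
\]
It is totally vicious, because the timelike field $\partial_u-(z+1)\partial_v$ preserves the volume. We have $\nabla_X\partial_z=du(X)\,\partial_v$. So $N=-\partial_z$ satisfies $g(\nabla_XN,Y)=-w^2\,du(X)\,du(Y)$. Since $du$ is null, \eqref{eq:dominant} holds.

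To compute the holonomy, note that
\[
R(X,Y)\partial_z=du(Y)\,\nabla_X\partial_v-du(X)\,\nabla_Y\partial_v,
\]
which vanishes at the critical point $y=0$ of $w$. The hypersurface $z=0$ is a warped product whose second fundamental form has rank one. By the Gauss equation, at its points with $y=0$ the operator $R(\partial_{y_i},X)$ is a nonzero multiple of $\partial_{y_i}\wedge X$ for $X=\partial_u,\partial_v$. These operators generate $\mathfrak{so}(\partial_z^\perp)$, a maximal subalgebra of $\mathfrak{so}(n,1)$. Differentiating $R(\partial_{y_1},\partial_u)\partial_z=(\partial_{y_1}\log w)\,\partial_v$ along $\partial_{y_1}$ shows that some value of $\nabla R$ at such a point does not annihilate $\partial_z$. Thus the holonomy is full.

Along a geodesic of the universal cover, $w^2\dot u$ and $w^2(\dot v+2z\dot u)$ are constant, while
\[
\ddot z=w^2\dot u^2,\qquad\ddot y_i=2w\,(\partial_{y_i}w)\,\dot u\,(\dot v+z\dot u).
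\]
These relations successively bound $\dot u$, $\dot z$, $\dot v$ and $\dot y$ on bounded intervals. Hence $M$ is closed, analytic, geodesically complete and totally vicious, with full holonomy and nilpotent fundamental group, and its rolling system is not future controllable.

\end{document}
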